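# Constrained Bi-Level Optimization: Implicit Bias and Phase Transitions of a Single-Loop Penalty Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-loop Hessian-free methods for Bi-Level Optimization (BLO) penalize a value-function gap with a weight $c_k\propto k^p$. The exponent $p$ is usually viewed as a trade-off between stationarity and feasibility. We prove that it also decides which solution is found. On a regular manifold of solutions, the proximal Lagrangian method LV-HBA with any $p\le1/2$ drifts toward solutions that are more sensitive to lower-level errors, as measured by an explicit norm of the adjoint state. This covers the whole range of exponents for which the method was proposed. For $p>1/2$, every such solution is retained. Without regularity, the threshold becomes $1-\kappa$, where $\kappa$ is the order of Hölder calmness. For arbitrary subanalytic data on compact sets, we determine exactly the set of possible limits when small gradient errors are allowed. This set changes at only finitely many rational values of $p$. Convergence is polynomial for all but finitely many exponents, and can be logarithmic at a transition. As an application, in scale-invariant data reweighting every exponent $p\le1/2$ forces an interior limit model to be a critical point of the validation loss, whatever the training data are.

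## 1 Introduction

We study constrained Bi-Level Optimization (BLO) problems

$$
\min_{x\in X,\;y\in Y}F(x,y)\quad\text{s.t.}\quad y\in\operatorname*{argmin}_{y'\in Y}\{f(x,y'):g(x,y')\le0\}. \tag{1}
$$

Here $F$ is the upper-level (UL) objective, $f$ is the lower-level (LL) objective, and $g$ collects $l$ constraints that may involve both variables. The LL problem is convex, but need not be strongly convex.

A common way to solve (1) without Hessians is to penalize a smooth value-function gap, taking one gradient step for each value of the penalty parameter $c_k$. The method LV-HBA of Yao et al. (2024) does this for coupled constraints, with $c_k\propto k^p$ and $0<p<1/2$. After $K$ steps, its best stationarity residual is $O(K^{-(1-2p)/2})$. Under a boundedness hypothesis, its gap is $O(K^{-p})$.

These bounds do not say which solution is returned. That matters for two reasons. First, learning problems often have continua of solutions: for instance, rescaling all loss weights does not change the trained model. Second, recent stationarity theorems for limit points assume a constraint qualification at the limit (Bai et al., 2026), and the algorithm chooses that point. We therefore ask: *Which solutions does a single-loop penalty method prefer?*

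The answer turns out to depend on $p$, which raises a second question: *Can this dependence be described completely, without any constraint qualification?*

**Table 1.** Comparison with closely related results.

| Work | Method | Conclusion | Distinguishes equally good solutions |
|---|---|---|---|
| Yao et al. (2024) | LV-HBA, $p<1/2$ | Residual bounds | No |
| Alcantara et al. (2026) | Relaxed gap constraint | KKT complexity | No |
| Bai et al. (2026) | Gap penalties | C- or M-stationarity of qualified limits | No |
| Vicol et al. (2022) | Hypergradient methods | Effects of initialization and approximation | Yes |
| This paper | LV-HBA, all $p>0$ | Exact limit set, explicit bias, rates | Yes |

### 1.1 Main Contributions

The mechanism is a second-order effect. At a regular solution with condition number $\Gamma$, the penalized objective can undercut the optimal value by about $\Gamma/(2c_k)$. A gradient step sees this gain divided by $c_k$ once more. The resulting force is of order $c_k^{-2}$, and it accumulates exactly when $p\le1/2$.

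Our results are as follows.

- **An explicit bias.** We compute $\Gamma$ under coupled LL constraints. For $p\le1/2$, a regular solution can be a limit only if it is critical for $\Gamma$. Started at any other regular global solution with a large initial penalty, LV-HBA ends at a strictly worse-conditioned global solution (Theorem 3.1).
- **The threshold without regularity.** A solution that is calm of order $\kappa$ is retained for $p>1-\kappa$. For $p\le1-\kappa$, a lower bound on the condition number of the limit increases along the run, up to summable errors. It converges to one of finitely many values (Theorems 3.2 and 3.3).
- **A complete phase diagram.** We characterize the possible limits for every $p$, prove that there are finitely many transitions, and give convergence rates (Theorem 3.4). Every finite set of rational exponents in $(0,1)$ occurs as a transition set (Proposition 4.1).
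- **Consequences.** The bias can send every run to the only solution that has no KKT multiplier. In data reweighting, it can remove the influence of the training data (Section 4).

### 1.2 Related Work

**Penalty methods for BLO.** Methods close to LV-HBA include those of Liu et al. (2024) and Yao et al. (2025). Alcantara et al. (2026) and Shen et al. (2026) give recent complexity bounds for approximate KKT points. Bai et al. (2026) prove C-stationarity of cluster points for gap penalties under MPCC-MFCQ, and M-stationarity for a modified penalty. To our knowledge, the dependence of the selected solution on $p$ has not been studied.

**Selection of minimizers.** The gain of a quadratic penalty is classically a squared multiplier norm (Fiacco and McCormick, 1968). Selection by higher-order terms is well understood for exact global minimizers (Anzellotti and Baldo, 1993). Our question concerns a nonconvex iteration that never solves any penalized problem. For convex potentials, square integrability of the vanishing parameter appears in a sufficient condition for convergence (Attouch and Czarnecki, 2010). Vicol et al. (2022) study the implicit bias of hypergradient methods. Li et al. (2022) study a noise-driven drift along manifolds of minimizers.

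**Tame gradient dynamics.** We borrow the descent framework of Attouch et al. (2013), the least-slope curve of Kurdyka (1998), and the finite movement of tame sets (Daniilidis and Drusvyatskiy, 2017). Our use of finitely many exponents and of a rescaled monotone quantity is modeled on the proof of Thom's gradient conjecture by Kurdyka et al. (2000). See Do et al. (2026) for its extension to all o-minimal structures.

## 2 Proximal Lagrangian Penalty and Conditioning of Solutions

This section recalls the algorithm and introduces the two quantities that govern its limits. The standing assumptions are in Section 3.1. We write $\lambda g=\sum_i\lambda_ig_i$.

### 2.1 The Reformulation and the Algorithm

Fix $\gamma_1,\gamma_2,r>0$. Let $C=\{(x,y)\in X\times Y:g(x,y)\le0\}$, $Z=[0,r]^l$ and $D=C\times Z$. For $w=(x,y,z)$, define the gap

$$
P(w)=f(x,y)-\min_{\theta\in Y}\max_{\lambda\in Z}\Big\{f(x,\theta)+\lambda g(x,\theta)+\frac{\|\theta-y\|^2}{2\gamma_1}-\frac{\|\lambda-z\|^2}{2\gamma_2}\Big\}. \tag{2}
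$$

We use three facts from Yao et al. (2024, Appendix A).

1. The saddle point $\zeta^*(w)=(\theta^*,\lambda^*)$ in (2) is unique and Lipschitz in $w$.
2. We have $P\ge0$ on $D$. Equality holds exactly when $(y,z)$ is an LL KKT pair, and then $\zeta^*(w)=(y,z)$.
3. We have $\nabla P(w)=G(w,\zeta^*(w))$, where for $\zeta=(\theta,\lambda)$,

$$
G(w,\zeta)=\Big(\nabla_xf(x,y)-\nabla_xf(x,\theta)-\lambda\nabla_xg(x,\theta),\ \ \nabla_yf(x,y)-\frac{y-\theta}{\gamma_1},\ \ \frac{z-\lambda}{\gamma_2}\Big).
$$

Throughout, *feasible* and *solution* refer to the reformulation

$$
\min_{w\in D}F(w)\quad\text{s.t.}\quad P(w)=0, \tag{3}
$$

where $F(w)=F(x,y)$. Its global solutions solve (1) when LL multipliers exist and $r$ is large enough. Put

$$
T(w,\zeta)=\Big(\nabla_yf(x,\theta)+\lambda\nabla_yg(x,\theta)+\frac{\theta-y}{\gamma_1},\ \ -g(x,\theta)+\frac{\lambda-z}{\gamma_2}\Big).
$$

> **Algorithm 1 (LV-HBA).** Choose $k_0\ge1$, $w^{k_0}\in D$ and $\zeta^{k_0}\in Y\times Z$. Let $c_k=\underline c\,k^p$, $\varepsilon_k=1/c_k$ and $\Lambda_k=\operatorname{diag}(\alpha_kI_{xy},\beta_kI_z)$, with $\underline c,p>0$. For $k\ge k_0$, set
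> $$
> \begin{aligned}
> \zeta^{k+1}&=\operatorname{Proj}_{Y\times Z}\big(\zeta^k-\eta_kT(w^k,\zeta^k)\big),\\
> d^k&=\varepsilon_k\nabla F(w^k)+G(w^k,\zeta^{k+1}),\\
> w^{k+1}&=\operatorname{Proj}_D\big(w^k-\Lambda_k(d^k+\xi^k)\big).
> \end{aligned}
> $$

A *run* is such a sequence whose errors satisfy $\|\xi^k\|\le k^{-1-\delta}$ for some $\delta>0$. It is *exact* if $\xi^k\equiv0$, as in the original method. A larger $k_0$ means a larger initial penalty.

For a feasible point $\bar w$, the *run from $\bar w$* is the exact run with $w^{k_0}=\bar w$ and $\zeta^{k_0}=\zeta^*(\bar w)$. We say that $\bar w$ is **retained** if this run satisfies $\sup_k\|w^k-\bar w\|\to0$ as $k_0\to\infty$.

### 2.2 The Condition Number of a Solution

For a feasible point $\bar w$ and $0<\kappa<1$, define

$$
K_\kappa(\bar w)=\inf\{K\ge0:\ F+KP^\kappa\ge F(\bar w)\text{ near }\bar w\text{ in }D\},\qquad \Gamma(\bar w)=\tfrac12K_{1/2}(\bar w)^2 .
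$$

We call $\bar w$ *calm of order $\kappa$* if $K_\kappa(\bar w)<\infty$. This is a Hölder form of partial calmness (Ye and Zhu, 1995). A large $\Gamma$ means that a small LL error can produce a large apparent improvement of the UL objective.

**Definition 2.1.** Let $\bar w$ be a local solution. Put $I=\{i:g_i(\bar x,\bar y)=0\}$ and $\mathcal L=f+z_Ig_I$. We call $\bar w$ *regular* if the following conditions hold.

1. The point $(\bar x,\bar y)$ is interior to $X\times Y$, the data are $C^\infty$ near it, and $0<\bar z_i<r$ for $i\in I$.
2. The map $(x,y,z_I)\mapsto(\nabla_y\mathcal L,g_I)$ has surjective derivative at $\bar w$. Near $\bar w$, the feasible set is then the manifold $\mathcal M=\{\nabla_y\mathcal L=0,\ g_I=0,\ z_{I^c}=0\}$.
3. Near $\bar w$, the minimizers of $F|_{\mathcal M}$ form a smooth manifold $\mathcal S$, and the Hessian of $F|_{\mathcal M}$ is positive definite transversally to $\mathcal S$.

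Neither the LL solution nor the LL multiplier has to be unique. At each point of $\mathcal S$ there is a unique pair $(u,\nu)$ with

$$
\nabla_{(x,y,z_I)}\big(F+u^\top\nabla_y\mathcal L+\nu^\top g_I\big)=0. \tag{4}
$$

The vector $u$ is the *adjoint state*. Adding $\langle\pi,y\rangle$ to $f$ changes the UL value by $\langle u,\pi\rangle$ to first order.

**Proposition 2.1.** *At a regular solution,*

$$
\Gamma=u^\top\nabla^2_{yy}\mathcal L\,u+\frac{\|u\|^2}{\gamma_1}.
$$

### 2.3 The Order of Stationarity

Let $\mathcal N_D$ denote the normal cone to $D$, and put

$$
\phi_\varepsilon=P+\varepsilon F,\qquad \sigma_\varepsilon(w)=\operatorname{dist}\big(0,\nabla\phi_\varepsilon(w)+\mathcal N_D(w)\big).
$$

The residual of Yao et al. (2024) is $R_k=c_k\sigma_{\varepsilon_k}$. We define the *order* of $\bar w\in D$ by

$$
\operatorname{ord}(\bar w)=\sup\Big\{q\ge0:\ \liminf_{\varepsilon\downarrow0,\ w\to\bar w}\varepsilon^{-q}\sigma_\varepsilon(w)<\infty\Big\}.
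$$

If $\operatorname{ord}(\bar w)>1$, then $\bar w$ is approximately stationary: the residual $\sigma_\varepsilon/\varepsilon$ tends to zero along points approaching $\bar w$. Higher orders distinguish between points that pass this test.

## 3 Implicit Bias Analysis

### 3.1 General Assumptions

The following assumptions hold throughout.

**Assumption 3.1 (Problem Data).** The sets $X,Y$ are compact and convex, and $C\ne\emptyset$. The functions $F,f,g$ are $C^1$ near $X\times Y$, with Lipschitz gradients on $X\times Y$. Each $f(x,\cdot)$ is convex, and each $g_i$ is jointly convex. Finally, $\gamma_1\rho_f<1$, where $\rho_f$ is a weak convexity modulus of $f$.

**Assumption 3.2 (Tameness).** The sets $X,Y$, and the restrictions of $F,f,g$ and their gradients to $X\times Y$, are globally subanalytic.

**Assumption 3.3 (Step Sizes).** We have $\alpha_k,\beta_k\in[\underline\alpha,\bar\alpha]$ and $\eta_k\in[\underline\eta,\bar\eta]$. The lower bounds are positive, and the upper bounds are small enough, as specified in the proof of Lemma A.4.

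Apart from compactness, Assumption 3.1 is the setting of Yao et al. (2024). Assumption 3.2 covers semialgebraic data and analytic functions on boxes, including logistic and softmax losses.

### 3.2 Selection Results

Every run has a limit $w^\infty$, by Theorem 3.4 below. We first describe regular solutions.

**Theorem 3.1 (Bias toward ill-conditioned solutions).** *Let $\bar w$ be a regular solution, with solution manifold $\mathcal S$.*

*(i) If $p>1/2$, then $\bar w$ is retained.*

*(ii) Suppose $p\le1/2$ and $\bar w$ is not a critical point of $\Gamma|_{\mathcal S}$. Then no run converges to $\bar w$. Moreover, there is $\delta_0>0$ such that, for all large $k_0$, the run from $\bar w$ converges to a feasible point satisfying either $F(w^\infty)<F(\bar w)$, or*

$$
F(w^\infty)=F(\bar w)\quad\text{and}\quad\Gamma(w^\infty)\ge\Gamma(\bar w)+\delta_0 .
$$

*(iii) If $p\le1/2$ and $\bar w$ is a strict local maximizer of $\Gamma|_{\mathcal S}$, then $\bar w$ is retained.*

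For a global solution, only the second alternative in (ii) can occur. The increase $\delta_0$ does not vanish as the initial penalty grows.

The remaining theorems need no regularity and no second derivatives.

**Theorem 3.2 (Above the threshold).** *If $\bar w$ is calm of order $\kappa$ and $p>1-\kappa$, then the run from $\bar w$ has total length $O(k_0^{-\mu})$ for some $\mu>0$. In particular, $\bar w$ is retained. Every local solution is calm of some order, so $p=1$ retains every local solution.*

For the other range of exponents, fix a reference value $F^*\in\mathbb R$ and set $q=1/(1-\kappa)$. Let $e_k=\|\zeta^k-\zeta^*(w^k)\|$, and define

$$
W_k=c_k^{\,q}\big(\varepsilon_kF^*-\phi_{\varepsilon_k}(w^{k+1})-e_{k+1}^2\big),\qquad \chi(s)=\frac s{1+|s|}.
$$

Thus $W_k$ is the rescaled amount by which the run undercuts $F^*$.

**Theorem 3.3 (At and below the threshold).** *Let $0<\kappa<1$ and $p\le1-\kappa$. There are $M,\mu>0$ and a finite set $\mathcal W\subset[-\infty,\infty]$ such that every exact run has the following properties.*

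*(i) $\chi(W_j)\ge\chi(W_k)-Mk^{-\mu}$ whenever $j\ge k\ge\max\{1,k_0-1\}$.*

*(ii) $W_k$ converges to some $W_\infty\in\mathcal W$.*

*(iii) If $W_\infty>-\infty$, then $w^\infty$ is feasible and $F(w^\infty)\le F^*$. If also $F(w^\infty)=F^*$, then*

$$
(1-\kappa)\kappa^{q-1}K_\kappa(w^\infty)^q\ge W_\infty .
$$

For $\kappa=1/2$, the last inequality reads $\Gamma(w^\infty)\ge2W_\infty$. Once a run has exploited the poor conditioning of a global solution, it cannot end at a substantially better-conditioned one.

**Theorem 3.4 (Phase diagram).** *There is a finite set $\mathcal Q\subset\mathbb Q$, depending only on the problem data and on $\gamma_1,\gamma_2,r$, with the following properties.*

*(i) Every run converges. The set of limits of runs with exponent $p$ is exactly*

$$
\Sigma_p=\{w\in D:\operatorname{ord}(w)>1/p\}.
$$

*(ii) All finite values of $\operatorname{ord}$ lie in $\mathcal Q$. Hence $\Sigma_p$ increases with $p$ and changes at only finitely many rational exponents. For small $p$, it is the set of limits of exact stationary points of $\phi_\varepsilon$ on $D$ as $\varepsilon\downarrow0$.*

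*(iii) For every run there is $\mu>0$ such that*

$$
\|w^k-w^\infty\|\le\sum_{j\ge k}\|w^{j+1}-w^j\|=
\begin{cases}O(k^{-\mu}),&1/p\notin\mathcal Q,\\ O\big((\log k)^{-\mu}\big),&1/p\in\mathcal Q.\end{cases}
$$

Nonzero errors are needed only to show that every point of $\Sigma_p$ is attained. The set $\Sigma_p$ depends on neither $\underline c$ nor the step sizes.

**Remark 3.1.** The exponent $p=1$ is the only one that, on every problem, both retains all local solutions and allows only approximately stationary limits. It has these properties by Theorems 3.2 and 3.4. For $p>1$, every feasible point lies in $\Sigma_p$, since $\sigma_\varepsilon\le\varepsilon\|\nabla F\|$ there. For each $p<1$, Proposition 4.1(ii) gives a global solution that is not retained.

## 4 Examples

### 4.1 Synthetic Problems

**The bias can destroy a constraint qualification.** Take $X=Y=[-1,1]$, no constraint $g$, and

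$$
F=-y,\qquad f=\tfrac12x^2y^2+\tfrac14y^4. \tag{5}
$$

Every point $(x,0)$ is a global solution. Those with $0<|x|<1$ are regular, with $\Gamma=x^{-2}+x^{-4}/\gamma_1$. At the origin, equation (4) has no solution. For $p>1/2$, all the regular solutions are retained. For $p\le1/2$, **every run converges to the origin**, as verified in Section A.6.

The next result shows that the general theorems are sharp.

**Proposition 4.1.**

*(i) Every finite set of rationals in $(0,1)$ is the set of exponents at which $\Sigma_p$ changes, for some semialgebraic problem. At each of these exponents, some exact run satisfies $\|w^k-w^\infty\|\ge(M\log k)^{-1/2}$ for large $k$.*

*(ii) For every rational $\kappa\in(0,1/2]$, some semialgebraic problem has a global solution that is calm of order $\kappa$ and is not retained for any $p\le1-\kappa$.*

### 4.2 Hyperparameter Optimization

Suppose the hyperparameters are the weights of the training losses and regularizers.

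**Proposition 4.2.** *Let $f(x,y)=\sum_ix_if_i(y)$ and $0\in X$. Suppose that $F$ and $g$ depend only on $y$, and that $g$ is affine. If $p\le1/2$ and the limit of a run has $y^\infty\in\operatorname{int}Y$, then*

$$
\nabla F(y^\infty)\in\operatorname{span}\{\nabla g_i:g_i(y^\infty)=0\}.
$$

Without LL constraints, this says $\nabla F(y^\infty)=0$. The same holds for a soft-margin SVM whose sample weights and regularization weight are all tuned. Indeed, each constraint has its own slack variable, and $F$ does not depend on the slacks.

In these two cases, if $F$ is convex, the limit model simply minimizes the validation loss. Problem (1) permits this outcome, because zero weights make every feasible model LL-optimal. However, it excludes every interior local solution at which the training data impose a real restriction. By Theorem 3.2, those solutions are all retained for $p=1$.

## 5 Conclusions

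The growth exponent of the penalty acts as a selection rule. Slow growth favors ill-conditioned solutions, the threshold is set by Hölder calmness, and the dependence on the exponent has finitely many phases.

The results are asymptotic, and we give no numerical bounds on their constants. The bias of Theorem 3.1 is absent where $\Gamma$ is constant, for example where the adjoint state vanishes. Natural next steps are to add gradient noise and to design a single-loop method that favors well-conditioned solutions.

## References

- J. H. Alcantara, M. Inoue and A. Takeda. Improved KKT complexity for first-order bilevel optimization under weak lower-level convexity. arXiv:2609.39736, 2026.
- G. Anzellotti and S. Baldo. Asymptotic development by Γ-convergence. *Appl. Math. Optim.* 27, 1993.
- H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137, 2013.
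- H. Attouch and M.-O. Czarnecki. Asymptotic behavior of coupled dynamical systems with multiscale aspects. *J. Differential Equations* 248, 2010.
- X. Bai, S. Zeng and J. Zhang. Limiting stationarity of regularized gap-function reformulations for bilevel optimization with unbounded multipliers. arXiv:2607.17772, 2026.
- A. Daniilidis and D. Drusvyatskiy. Sweeping by a tame process. *Ann. Inst. Fourier* 67, 2017.
- T. Do, A. Jentzen and B. Kuckuck. On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211, 2026.
- L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.
- A. V. Fiacco and G. P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, 1968.
- K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48, 1998.
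- K. Kurdyka, T. Mostowski and A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.* 152, 2000.
- Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.
- R. Liu, Z. Liu, W. Yao, S. Zeng and J. Zhang. Moreau envelope for nonconvex bi-level optimization: A single-loop and Hessian-free solution strategy. *ICML*, 2024.
- C. Miller. Expansions of the real field with power functions. *Ann. Pure Appl. Logic* 68, 1994.
- Y. Shen, Y. He, W. Wang and Q. Lin. Penalty-based first-order methods for bilevel optimization with minimax and constrained lower-level problems. arXiv:2605.08006, 2026.
- P. Vicol, J. Lorraine, F. Pedregosa, D. Duvenaud and R. Grosse. On implicit bias in overparameterized bilevel optimization. *ICML*, 2022.
- W. Yao, C. Yu, S. Zeng and J. Zhang. Constrained bi-level optimization: Proximal Lagrangian value function approach and Hessian-free algorithm. *ICLR*, 2024. arXiv:2401.16164.
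- W. Yao, H. Yin, S. Zeng and J. Zhang. Overcoming lower-level constraints in bilevel optimization: A novel approach with regularized gap functions. *ICLR*, 2025.
- J. J. Ye and D. L. Zhu. Optimality conditions for bilevel programming problems. *Optimization* 33, 1995.

## A Appendix

The appendix has the following parts.

- Sections A.1 and A.2 contain the auxiliary lemmas.
- Section A.3 proves Theorem 3.4.
- Section A.4 proves Theorems 3.2 and 3.3.
- Section A.5 proves Proposition 2.1 and Theorem 3.1.
- Section A.6 proves the claims of Section 4.

The positive constants $M$ and $\mu$ may change from line to line. We write $|A|$ for the length of $A\subset\mathbb R$, and $\asymp$ for equality up to positive constant factors.

### A.1 Auxiliary Lemmas on Tame Sets

*Tame* means globally subanalytic. *Definable* refers to the o-minimal structure obtained by adding all real power functions (Miller, 1994). Both classes have the following properties (Miller, 1994; van den Dries and Miller, 1996).

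- **(F1)** They are closed under first-order definitions. A family of nonempty sets in the class has a selection in the class.
- **(F2)** A subset of $\mathbb R$ is a finite union of points and intervals. A function of one variable is piecewise $C^1$ and monotone. Within a family, the number of pieces is bounded.
- **(F3)** A function of $\varepsilon>0$ either vanishes near $0$ or is asymptotic to $c\,\varepsilon^q$ with $c\ne0$. Within a family, only finitely many exponents $q$ occur. In the tame case they are rational.

Thus $P$, $\nabla P$ and $(\varepsilon,w)\mapsto\sigma_\varepsilon(w)$ are tame. The last function is lower semicontinuous, because $\mathcal N_D$ has closed graph. Also, a bounded definable function of $t$ converges at a power rate as $t\to\infty$.

**Lemma A.1.** *Let $A_t$ be a definable, uniformly bounded family of nonempty sets. For large $t$, every point of $A_{t-1}$ is within $Mt^{-1-\mu}$ of a point of $A_t$.*

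*Proof.* Let $h(t)=\sup_{v\in A_t}\operatorname{dist}(v,A_{t+1})$. Choose a definable $v(t)\in A_t$ with $\operatorname{dist}(v(t),A_{t+1})\ge h(t)/2$. Then $h(t)\le2\|v(t+1)-v(t)\|$. The coordinates of $v$ are bounded and eventually monotone, so $\sum_kh(k)<\infty$. By (F3), $h(t)=O(t^{-1-\mu})$. ∎

**Lemma A.2.** *Let $A_t(\sigma)$ be a definable family of subsets of a bounded interval, increasing in $\sigma$.*

*(a) If $|A_t(t^{-1-\tau})|\to0$ for some real $\tau$, then for large $t$ this set lies within $Mt^{-\mu}$ of a fixed finite set.*

*(b) If the hypothesis of (a) holds for every $\tau>0$, there is a finite set $A_*$ such that $A_t(\rho/t)$ lies within $M\rho^\mu$ of $A_*$ whenever $\rho>0$ is small and $t\ge1/\rho$.*

*Proof.* (a) For large $t$, the endpoints of the components are finitely many bounded definable functions of $t$. Each converges at a power rate, and the two endpoints of a component have the same limit.

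(b) Put $\mathcal A(\rho)=\bigcup_{t\ge1/\rho}A_t(\rho/t)$, which increases with $\rho$. Let $A_*=\bigcap_\rho\overline{\mathcal A(\rho)}$. Given $E\in A_*$, choose a definable $t(\rho)\ge1/\rho$ such that $E$ is within $\rho$ of $A_{t(\rho)}(\rho/t(\rho))$. By (F3), $t(\rho)\le\rho^{-N}$ for some integer $N$ and small $\rho$. Hence $\rho/t(\rho)\le t(\rho)^{-1-1/N}$, and $E$ belongs to the finite set given by (a) for $\tau=1/N$.

So $A_*$ is countable and definable, and therefore finite. The largest distance from a point of $\mathcal A(\rho)$ to $A_*$ tends to zero by compactness. By (F3), it is $O(\rho^\mu)$. ∎

**Lemma A.3.** *The function $\operatorname{ord}$ takes finitely many values, all in $\mathbb Q\cup\{\infty\}$.*

*(a) If $q=\operatorname{ord}(\bar w)<\infty$, then $\sigma_\varepsilon\ge\varepsilon^q/M$ on a fixed neighborhood of $\bar w$, for small $\varepsilon$.*

*(b) If $q<\operatorname{ord}(\bar w)$, there is a definable curve $w(\varepsilon)\to\bar w$ with $\sigma_\varepsilon(w(\varepsilon))\le\varepsilon^q$.*

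*Proof.* Let $q(\bar w,\rho)$ be the exponent of

$$
\varepsilon\mapsto\min\{\sigma_\varepsilon(w):w\in D,\ \|w-\bar w\|\le\rho\},
$$

with value $\infty$ if this function vanishes near $0$. By (F3), it takes finitely many values, all in $\mathbb Q\cup\{\infty\}$. Put $q^*=\min_{\rho>0}q(\bar w,\rho)$.

Statement (a) holds with $q^*$ in place of $\operatorname{ord}(\bar w)$. So does (b), by choosing a point nearest to $\bar w$ in $\{\sigma_\varepsilon\le\varepsilon^q\}$. Together, these two statements show that $q^*=\operatorname{ord}(\bar w)$. ∎

### A.2 Auxiliary Lemmas on the Iteration

Put $\varepsilon(t)=1/(\underline c\,t^p)$. On $\hat D=D\times[0,\operatorname{diam}(Y\times Z)]$, define $\Phi_t(w,e)=\phi_{\varepsilon(t)}(w)+e^2$. For a run, write

$$
\hat w^k=(w^k,e_k),\qquad s_k=\Phi_k(\hat w^{k+1}),\qquad \Delta_k=\|w^{k+1}-w^k\|+e_k+\|\xi^k\|.
$$

**Lemma A.4.** *There are $a>0$ and $b\ge1$ such that, for every run and every $\hat w\in\hat D$,*

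$$
s_k+a\Delta_k^2\le\Phi_k(\hat w)+b\|\hat w-\hat w^k\|^2+b\|\xi^k\|^2, \tag{6}
$$

$$
\sigma_{\varepsilon_k}(w^{k+1})+e_{k+1}\le b\Delta_k. \tag{7}
$$

*Moreover, $\Delta_k\to0$. For the run from a feasible point, $\sup_k\Delta_k=O(\varepsilon_{k_0}^{1/2})$.*

*Proof.* Let $L$ be a common Lipschitz constant of $G$, $\zeta^*$ and $\nabla\phi_\varepsilon$ for $\varepsilon\le1/\underline c$.

On $Y\times Z$, the map $T(w,\cdot)$ is strongly monotone with modulus $\rho_T=\min\{1/\gamma_1,1/\gamma_2\}$. It is also Lipschitz, with a constant $L_T$ independent of $w$. Require $\bar\eta\le\rho_T/L_T^2$. The inner step is then a contraction with a uniform factor $\varrho\in(0,1)$ and fixed point $\zeta^*(w^k)$. With $h=\|w^{k+1}-w^k\|$, we obtain

$$
\|d^k-\nabla\phi_{\varepsilon_k}(w^k)\|\le Le_k,\qquad e_{k+1}\le\varrho e_k+Lh. \tag{8}
$$

Since $D=C\times Z$, the outer step is equivalent to

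$$
-d^k-\xi^k-\Lambda_k^{-1}(w^{k+1}-w^k)\in\mathcal N_D(w^{k+1}). \tag{9}
$$

Relations (8) and (9) give (7).

Now let $\hat w=(w,e)$ and $h'=\|w-w^k\|$. Expand $\phi_{\varepsilon_k}$ around $w^k$ at both $w^{k+1}$ and $w$, and test (9) with $w$. This gives

$$
\phi_{\varepsilon_k}(w^{k+1})-\phi_{\varepsilon_k}(w)\le\frac L2(h^2+h'^2)-\frac{h^2}{\bar\alpha}+\frac{hh'}{\underline\alpha}+(Le_k+\|\xi^k\|)(h+h').
$$

By (8), $e_{k+1}^2\le\varrho e_k^2+L^2h^2/(1-\varrho)$. Require $1/\bar\alpha\ge2+L/2+2L^2/(1-\varrho)$. Young's inequality then yields

$$
s_k+h^2+\frac{1-\varrho}4e_k^2+\|\xi^k\|^2\le\phi_{\varepsilon_k}(w)+\frac{3+\varrho}4e_k^2+Mh'^2+2\|\xi^k\|^2.
$$

Since $\frac{3+\varrho}4e_k^2\le e^2+M(e-e_k)^2$, inequality (6) follows.

Finally, let $V_k=\Phi_k(\hat w^k)-\varepsilon_k\min_DF\ge0$. Taking $\hat w=\hat w^k$ in (6) gives $V_{k+1}+a\Delta_k^2\le V_k+b\|\xi^k\|^2$. Thus $a\sum\Delta_k^2\le V_{k_0}+b\sum\|\xi^k\|^2$. This proves the last two claims, because $V_{k_0}=O(\varepsilon_{k_0})$ for the run from a feasible point. ∎

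The next lemma lets us measure descent on a scale that changes with time.

**Lemma A.5.** *Fix $\delta>0$ and a definable, uniformly bounded family $U_t:\mathbb R\to\mathbb R$. The following holds for all small $\vartheta>0$. Let $H_t$ be a definable, uniformly bounded family such that, for large $t$ and all $s\le s'$,*

$$
0\le H_t(s')-H_t(s)\le\min\{U_t(s')-U_t(s),\ t^{1+\vartheta}(s'-s)\}.
$$

*Then, uniformly over runs with $\|\xi^k\|\le k^{-1-\delta}$, all sufficiently large $k\ge k_0$ satisfy*

$$
H_k(s_k+a\Delta_k^2)\le H_{k-1}(s_{k-1})+Mk^{-1-\mu}. \tag{10}
$$

*Proof.* Apply Lemma A.1 to the graphs of $U_t\circ\Phi_t$ over $\hat D$. It gives $\mu_1>0$, independent of $H$, and a point $\hat w\in\hat D$ with

$$
\|\hat w-\hat w^k\|+|U_k(\Phi_k(\hat w))-U_{k-1}(s_{k-1})|\le Mk^{-1-\mu_1}.
$$

Take $\vartheta\le\min\{\mu_1,\delta\}$. Next, apply Lemma A.1 to the sets $\{(U_t(s),H_t(s)):s\in\mathbb R\}$. It gives $s'$ with

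$$
|U_k(s')-U_{k-1}(s_{k-1})|+|H_k(s')-H_{k-1}(s_{k-1})|\le Mk^{-1-\mu}.
$$

Increments of $H_k$ are dominated by those of $U_k$. Hence $H_k(\Phi_k(\hat w))\le H_{k-1}(s_{k-1})+Mk^{-1-\mu}$.

Now apply the nondecreasing function $H_k$ to (6). The last two terms of (6) contribute at most $Mk^{1+\vartheta}(k^{-2-2\mu_1}+k^{-2-2\delta})=O(k^{-1-\vartheta})$. ∎

For $0<\varepsilon\le1$, define the least slope on each level by

$$
m_\varepsilon(s)=\min\{\sigma_\varepsilon(w)+e:\ w\in D,\ e\in[0,1],\ \phi_\varepsilon(w)+e^2=s\},\qquad\min\emptyset=\infty.
$$

**Lemma A.6.** *There is a tame, uniformly bounded family of absolutely continuous nondecreasing functions $U^\varepsilon$ with $(U^\varepsilon)'\ge1/m_\varepsilon$ outside a finite set. In particular,*

$$
|\{m_\varepsilon\le\sigma\}|\le M\sigma. \tag{11}
$$

*Proof.* On the interval where $m_\varepsilon$ is finite, choose a minimizer $(w(s),e(s))$ that is tame in $(\varepsilon,s)$. Its coordinates are $C^1$ and monotone on a bounded number of intervals.

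Where the curve is differentiable, $w'$ is orthogonal to $\mathcal N_D(w)$. Differentiating $\phi_\varepsilon(w(s))+e(s)^2=s$ therefore gives

$$
1\le\sigma_\varepsilon(w)\|w'\|+2e|e'|\le2m_\varepsilon(s)\|(w',e')\|_1 .
$$

Set $U^\varepsilon(s)=2\int_{-\infty}^s\|(w',e')\|_1$, with integrand zero off the interval. This is a sum of boundedly many absolute increments of coordinates, so it is tame and uniformly bounded. ∎

Now take $U_t=U^{\varepsilon(t)}$, choose $\vartheta$ small enough for Lemma A.5, and set

$$
H_t(s)=\int_{-\infty}^s\min\{U_t',t^{1+\vartheta}\},\qquad E_k=H_k(s_k). \tag{12}
$$

The family $H_t$ is definable. Indeed, on each of boundedly many intervals it is either affine or equal to $U_t$ plus a constant.

Let $b'=b+\sqrt a$, and suppose $b'\Delta_k\le1$. Every $s\in[s_k,s_k+a\Delta_k^2]$ equals $\phi_{\varepsilon_k}(w^{k+1})+e^2$ with $0\le e\le e_{k+1}+\sqrt a\,\Delta_k$. By (7), $m_{\varepsilon_k}(s)\le b'\Delta_k$.

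If also $\Delta_k\ge k^{-1-\vartheta}$, then $H_k$ increases by at least $a\Delta_k/b'$ across this interval. Whether or not that condition holds, (10) gives

$$
\frac a{b'}\Delta_k\le E_{k-1}-E_k+Mk^{-1-\mu}. \tag{13}
$$

By Lemma A.4, inequality (13) holds eventually in every run. For runs from a feasible point with $k_0$ large, it holds for all $k\ge k_0$, with constants independent of $k_0$.

### A.3 Proof of Theorem 3.4

**Part (i).** Since $E_k$ is bounded, (13) shows that $\sum\Delta_k<\infty$ and that $E_k$ has a limit $E_\infty$. Thus $w^k$ converges, and for large $j$,

$$
\sum_{k>j}\Delta_k\le M\big(|E_j-E_\infty|+j^{-\mu}\big). \tag{14}
$$

If $\operatorname{ord}(w^\infty)\le1/p$, then Lemma A.3(a) and (7) give $\Delta_k\ge1/(Mk)$ for large $k$. This contradicts summability. Hence $w^\infty\in\Sigma_p$.

Conversely, let $1/p<q<\operatorname{ord}(\bar w)$, and take the curve of Lemma A.3(b). For large $k_0$, put $w^{k+1}=w(\varepsilon_k)$ for $k\ge k_0-1$. Generate $\zeta^k$ by the inner step, starting from $\zeta^*(w^{k_0})$. By Lemma A.1 and (8),

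$$
\|w^{k+1}-w^k\|+e_k\le Mk^{-1-\mu},
$$

with $M$ independent of $k_0$.

Choose $n^k\in\mathcal N_D(w^{k+1})$ attaining $\sigma_{\varepsilon_k}(w^{k+1})$. Set $\xi^k=-d^k-n^k-\Lambda_k^{-1}(w^{k+1}-w^k)$. Then (9) holds, and $\|\xi^k\|\le M(k^{-pq}+k^{-1-\mu})$. For large $k_0$, this sequence is a run converging to $\bar w$.

**Part (ii).** This follows from Lemma A.3. Its proof also shows that $\operatorname{ord}(\bar w)=\infty$ exactly when $\bar w$ is a limit of stationary points of $\phi_\varepsilon$.

**Part (iii).** Define

$$
\ell(\varepsilon,\sigma)=|U^\varepsilon(\{m_\varepsilon\le\sigma\})|.
$$

This function is tame by (F2), bounded, and nondecreasing in $\sigma$. For $v\in\mathbb R$, let $\sigma^v(\varepsilon)=\inf\{\sigma\in(0,1]:\ell(\varepsilon,\sigma)\ge v\}$, with value $1$ if the set is empty. Let $\mathcal Q$ consist of the exponents of this tame family and the finite values of $\operatorname{ord}$.

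Suppose $-1<\tau<\tau'$ and the interval $[(1+\tau)/p,(1+\tau')/p]$ misses $\mathcal Q$. We claim that

$$
\ell(\varepsilon(t),t^{-1-\tau})-\ell(\varepsilon(t),t^{-1-\tau'})\to0. \tag{15}
$$

Both terms have limits. If some $v$ lay strictly between these limits, then $\sigma^v$ would have its exponent in that interval. This proves (15).

Decrease $\vartheta$ so that $(1/p,(1+2\vartheta)/p]$ misses $\mathcal Q$. Put $A_t(\sigma)=H_t(\{m_{\varepsilon(t)}\le\sigma\})$. By (7), $E_k\in A_k(b\Delta_k)$ for large $k$. For $\tau<2\vartheta$, (11) and (12) give

$$
|A_t(t^{-1-\tau})|\le\ell(\varepsilon(t),t^{-1-\tau})-\ell(\varepsilon(t),t^{-1-2\vartheta})+Mt^{-\vartheta}.
$$

By (15) and monotonicity in $\sigma$, the left side tends to zero for every $\tau>0$. If $1/p\notin\mathcal Q$, it also tends to zero for some $\tau<0$.

Suppose first that $1/p\notin\mathcal Q$, and fix such a $\tau<0$. By summability, each interval $[k/2,k)$ with $k$ large contains $j$ with $b\Delta_j\le j^{-1-\tau}$. By Lemma A.2(a), $E_j$ is within $Mk^{-\mu}$ of a fixed finite set. That set must contain $E_\infty$, which is eventually its nearest point to $E_j$. Now (14) gives the polynomial rate.

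In general, each interval $[\sqrt k,k)$ with $k$ large contains $j$ with $bj\Delta_j\le M/\log k$. Apply Lemma A.2(b) with $\rho=M/\log k$. The same argument gives $|E_j-E_\infty|\le M(\log k)^{-\mu}$, and (14) gives the logarithmic rate. ∎

### A.4 Proofs of Theorems 3.2 and 3.3

Let $q=1/(1-\kappa)$. Maximizing $\varepsilon KP^\kappa-P$ over $P\ge0$ shows that

$$
F\ge F^*-KP^\kappa\quad\Longrightarrow\quad\varepsilon F^*-\phi_\varepsilon\le(1-\kappa)\kappa^{q-1}K^q\varepsilon^q. \tag{16}
$$

**Proof of Theorem 3.2.** Put $F^*=F(\bar w)$. Let $\mathbb B$ be a closed ball around $\bar w$ on which the hypothesis of (16) holds. Since $pq>1$, we may choose $\vartheta<pq-1$ in (12).

The function $h(t)=H_t(\varepsilon(t)F^*)$ is bounded and definable, so it converges at a power rate. For the run from $\bar w$, we have $E_{k_0-1}=h(k_0-1)$. If $w^{k+1}\in\mathbb B$, then (16) gives $E_k\ge h(k)-Mk^{1+\vartheta-pq}$. Summing (13) then yields

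$$
\sum_{j=k_0}^k\Delta_j\le Mk_0^{-\mu}.
$$

By Lemma A.4, the next step is $o(1)$ as $k_0\to\infty$, uniformly in $k$. Induction shows that the run never leaves $\mathbb B$ when $k_0$ is large. This proves the length bound.

Now let $\bar w$ be any local solution, optimal on a closed ball $\mathbb B$. The function

$$
s\mapsto\max\{F(\bar w)-F(w):w\in D\cap\mathbb B,\ P(w)\le s\}
$$

is tame and tends to zero as $s\downarrow0$. By (F3), it is $O(s^\kappa)$ for some $\kappa\in(0,1)$. Hence $\bar w$ is calm of order $\kappa$. ∎

**Proof of Theorem 3.3.** In this proof, take

$$
U_t(s)=H_t(s)=\chi\big((s-\varepsilon(t)F^*)/\varepsilon(t)^q\big).
$$

Its Lipschitz constant is $O(t)$, because $pq\le1$. Since $H_k(s_k)=-\chi(W_k)$, Lemma A.5 gives

$$
\chi\big(W_k-ac_k^q\Delta_k^2\big)\ge\chi(W_{k-1})-Mk^{-1-\mu}. \tag{17}
$$

Small values of $k$ are covered by enlarging $M$, as $\chi$ is bounded. Summation proves (i) and shows that $W_\infty$ exists.

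Let $A_t(\sigma)=H_t(\{m_{\varepsilon(t)}\le\sigma\})$. By (11), $|A_t(\sigma)|\le Mt\sigma$, so Lemma A.2(b) applies. We have $-\chi(W_k)\in A_k(b\Delta_k)$ for large $k$, and $\liminf k\Delta_k=0$ by summability. Therefore $\lim(-\chi(W_k))$ belongs to the finite set $A_*$, which does not depend on the run. This proves (ii).

If $W_\infty>-\infty$, then

$$
P(w^{k+1})+\varepsilon_k\big(F(w^{k+1})-F^*\big)\le M\varepsilon_k^q.
$$

Since $P\ge0$ and $q>1$, it follows that $P(w^\infty)=0$ and $F(w^\infty)\le F^*$. In the case of equality, apply (16) near $w^\infty$ with any $K>K_\kappa(w^\infty)$. This proves (iii). ∎

### A.5 Proofs of Proposition 2.1 and Theorem 3.1

Let $\bar w$ be regular, and put $F^*=F(\bar w)$. All computations are local.

**A normal form.** The maximizer in (2) is $\lambda=\operatorname{Proj}_Z(z+\gamma_2g(x,\theta))$. Its components are interior for $i\in I$ and zero otherwise. Hence $P=P^I+\|z_{I^c}\|^2/(2\gamma_2)$, where

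$$
P^I=f(x,y)-\min_{\theta\text{ near }\bar y}\Big\{\mathcal L(x,\theta,z_I)+\frac{\gamma_2}2\|g_I(x,\theta)\|^2+\frac{\|\theta-y\|^2}{2\gamma_1}\Big\}.
$$

Let $\mathcal F=\{g_I=0\}$, a manifold in the variables $(x,y,z_I)$. On $\mathcal F$, the expression in braces has value $f(x,y)$ at $\theta=y$. Its gradient there is $\varpi=\nabla_y\mathcal L$, and its Hessian is

$$
B=\nabla^2_{yy}\mathcal L+\gamma_2A^\top A+\gamma_1^{-1}\mathrm{Id}\succ0,
$$

where $A$ is the Jacobian of $g_I$ in $y$. By the implicit function theorem, $P^I$ is smooth near $\bar w$. On $\mathcal F$, it equals $\frac12\varpi^\top B^{-1}\varpi+O(\|\varpi\|^3)$.

By regularity, $\varpi$ is part of a coordinate system on $\mathcal F$. Taylor's formula gives $P^I=\frac12\varpi^\top Q\varpi$, with $Q$ smooth, positive definite, and equal to $B^{-1}$ on $\mathcal M$. Put $\omega_1=Q^{1/2}\varpi$, and apply the Morse–Bott lemma to $F|_{\mathcal M}$. We obtain coordinates $\omega=(\omega_1,\omega_2,\omega_3)$ on $\mathcal F$, centered at $\bar w$, and a smooth map $h$ such that

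$$
P^I=\tfrac12\|\omega_1\|^2,\qquad F=F^*+\tfrac12\|\omega_2\|^2+\langle h(\omega),\omega_1\rangle,\qquad\mathcal S=\{\omega_1=0,\ \omega_2=0\}. \tag{18}
$$

We also record that $\nabla P(\bar w)=-\sum_{i\in I}\bar z_i\nabla g_i(\bar x,\bar y)$, by the formula for $G$.

**Proof of Proposition 2.1.** At a point of $\mathcal S$, equation (4) gives $dF=-u^\top d\varpi$ along $\mathcal F$. Thus $h=-B^{1/2}u$ there. The $z_I$-component of (4) says $Au=0$. Consequently,

$$
\|h\|^2=u^\top\nabla^2_{yy}\mathcal L\,u+\|u\|^2/\gamma_1\quad\text{on }\mathcal S.
$$

On $\mathcal F$, (18) gives $F^*-F\le\|h\|\sqrt{2P}$. If $h(0)\ne0$, this is asymptotically an equality along $\omega=(-th(0),0,0)$, $z_{I^c}=0$, as $t\downarrow0$.

For a general $w\in D$, use coordinates whose first block is $g_I$. Obtain $w'$ by setting that block and $z_{I^c}$ to zero. Since $\partial P/\partial g_i=-\bar z_i<0$ at $\bar w$,

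$$
P(w)\ge P(w')+\|g_I(w)\|/M.
$$

Therefore $|F(w)-F(w')|=O(P(w))=o(\sqrt{P(w)})$. It follows that $K_{1/2}(\bar w)=\sqrt2\|h(0)\|$, which proves the formula. ∎

**Nearly stationary points.** Consider any sequence with $\varepsilon\to0$, $w\to\bar w$ and $\sigma_\varepsilon(w)=o(\varepsilon)$.

The gradients $\nabla g_i$, $i\in I$, are independent, and each $\bar z_i$ is positive. By the formula for $\nabla P(\bar w)$, the normal cone can nearly cancel $\nabla\phi_\varepsilon(w)$ only if all constraints in $I$ are active. So $g_I(w)=0$ eventually.

Both $\|z_{I^c}\|$ and the gradient of $\phi_\varepsilon$ along $\mathcal F$ are then $O(\sigma_\varepsilon(w))$. By (18),

$$
\partial_{\omega_1}\phi_\varepsilon=\omega_1+\varepsilon h+\varepsilon(\partial_{\omega_1}h)^\top\omega_1,\qquad
\partial_{\omega_3}\phi_\varepsilon=\varepsilon(\partial_{\omega_3}h)^\top\omega_1.
$$

Nearby points of $\mathcal S$ are regular, so $\Gamma=\|h\|^2$ on $\mathcal S$. We conclude that

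$$
\omega_1=-\varepsilon h(0)+o(\varepsilon),\qquad
\partial_{\omega_3}\phi_\varepsilon=-\frac{\varepsilon^2}2\nabla_{\omega_3}\Gamma(\bar w)+o(\varepsilon^2). \tag{19}
$$

**Proof of Theorem 3.1.** Part (i) follows from Proposition 2.1 and Theorem 3.2 with $\kappa=1/2$.

Now let $p\le1/2$, and consider the run from $\bar w$. We use $W_k$ with $q=2$. Below, $o(1)$ refers to $k_0\to\infty$.

*Step 1: an energy estimate.* We have $W_{k_0-1}=0$. By (17), $W_k-ac_k^2\Delta_k^2\ge-1$ for all $k\ge k_0$, provided $k_0$ is large. By (16), there is a ball $\mathbb B$ around $\bar w$ such that $W_k\le M$ whenever $w^{k+1}\in\mathbb B$. On $[-1,M]$, the derivative of $\chi$ is bounded below. For those $k$, (17) therefore gives

$$
c_k^2\Delta_k^2/M\le\chi(W_k)-\chi(W_{k-1})+Mk^{-1-\mu}. \tag{20}
$$

In particular, $\sum c_k^2\Delta_k^2\le M$ up to the first exit from $\mathbb B$.

*Step 2: the initial relaxation.* Let $N=\lceil c_{k_0}^{1/2}\rceil$, so that $N\to\infty$ and $N=o(k_0)$. All steps are $o(1)$, by Lemma A.4. Induction and the Cauchy–Schwarz inequality show that the first $N$ steps stay within $M\sqrt N\varepsilon_{k_0}=O(\varepsilon_{k_0}^{3/4})$ of $\bar w$.

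One of these steps, say step $j$, has $\Delta_j\le M\varepsilon_j/\sqrt N=o(\varepsilon_j)$. By (7), expansion (19) applies at $w^{j+1}$, and $e_{j+1}$ and $z_{I^c}^{j+1}$ are $o(\varepsilon_j)$. Also $\varepsilon_j\|\omega_2\|^2=O(\varepsilon_j^{5/2})$, since $\varepsilon_j/\varepsilon_{k_0}\to1$. Substitution in (18) gives

$$
W_j=\tfrac12\Gamma(\bar w)+o(1). \tag{21}
$$

*Step 3: proof of (ii).* Suppose $\bar w$ is not critical for $\Gamma|_{\mathcal S}$. By (19), no sequence approaching $\bar w$ has $\sigma_\varepsilon=o(\varepsilon^2)$. After shrinking $\mathbb B$, we thus have $\sigma_\varepsilon\ge\varepsilon^2/M$ on $\mathbb B$ for small $\varepsilon$. By (7), for large $k$,

$$
\Delta_k\ge\varepsilon_k^2/M\quad\text{whenever }w^{k+1}\in\mathbb B. \tag{22}
$$

Since $\sum\varepsilon_k^2=\infty$ and $\sum\Delta_k<\infty$, no run eventually stays in $\mathbb B$. In particular, no run converges to $\bar w$.

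For the run from $\bar w$, let $w^{j'+1}$ be the last iterate before the first exit from $\mathbb B$. For large $k_0$, the sum $\sum_{k=j+1}^{j'}\Delta_k$ is at least half the radius of $\mathbb B$. By (22), $c_k^2\Delta_k^2\ge\Delta_k/M$ in this range. Summing (20) gives $\chi(W_{j'})\ge\chi(W_j)+\delta_0$, with $\delta_0>0$ independent of $k_0$.

Theorem 3.3(i) and (21) now yield $2W_\infty\ge\Gamma(\bar w)+\delta_0$ for large $k_0$. Theorem 3.3(iii) completes the proof of (ii).

*Step 4: proof of (iii).* Fix a small $\rho>0$. Suppose the run leaves the $\rho$-ball around $\bar w$ for arbitrarily large $k_0$. Its steps are $o(1)$, so at some index $k>j$ it has $\rho/2\le\|w^{k+1}-\bar w\|\le\rho$. By Theorem 3.3(i) and (21), $W_k\ge\Gamma(\bar w)/2-o(1)$ there.

Let $w'$ be a cluster point of these iterates as $k_0\to\infty$. As in the proof of Theorem 3.3(iii), $w'$ is feasible and $F(w')\le F^*$. Hence $w'\in\mathcal S\setminus\{\bar w\}$. By (16), $\Gamma(w')\ge\Gamma(\bar w)$, which contradicts strict local maximality. ∎

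### A.6 Proofs for Section 4

**Example (5).** The inner minimizer solves $\theta+\gamma_1(x^2\theta+\theta^3)=y$, and

$$
\partial_yP=x^2(y-\theta)+y^3-\theta^3,\qquad\partial_xP=x(y^2-\theta^2).
$$

If $y\ne0$, then $\partial_yP$ is nonzero and has the sign of $y$. Such a point has order $0$.

Near $(\bar x,0)$ with $\bar x\ne0$, the condition $\sigma_\varepsilon=o(\varepsilon)$ forces $y\asymp\varepsilon$. Then $|\partial_xP|\asymp\varepsilon^2$. This derivative has the sign of $x$, so the normal cone cannot cancel it at $x=\pm1$. Thus $\operatorname{ord}(\bar x,0)\le2$. For $p\le1/2$, Theorem 3.4 leaves only the origin as a limit. ∎

**Proof of Proposition 4.1.** Choose rational numbers $J\ge1$ and $b_i\in\{1\}\cup[2,\infty)$, and put $j=(J+3)/2$. Take $X=[-1,1]^n$, $Y=[0,1]$, no constraint $g$, and

$$
f=\frac{|y|^j}j,\qquad F=-y+\frac1{2\sum_ib_i}\sum_{i=1}^ny^{b_i}x_i^4 .
$$

All points $(x,0)$ are global solutions, and $\partial_yF\in[-1,-\frac12]$. The inner minimizer solves $\theta+\gamma_1\theta^{j-1}=y$. Therefore $P'(y)=y^{j-1}-\theta^{j-1}\asymp y^J$ and $P\asymp y^{J+1}$.

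Points with $y>0$ have order $0$. If $\sigma_\varepsilon=o(\varepsilon)$, then $y\asymp\varepsilon^{1/J}$. Conversely, for each fixed $x$, some $y$ of this size solves $\partial_y\phi_\varepsilon=0$. At such points,

$$
|\partial_{x_i}\phi_\varepsilon|\asymp\varepsilon^{q_i}|x_i|^3,\qquad q_i=1+b_i/J,
$$

and the normal cone cannot cancel these derivatives. Hence $\operatorname{ord}(x,0)=\min\{q_i:x_i\ne0\}$, and

$$
\Sigma_p=\{(x,0):x_i=0\text{ whenever }p\le1/q_i\}.
$$

For (i), any given rationals $q_i>1$ are obtained by taking $J$ large and $b_i=J(q_i-1)$. Let $p=1/q_i$, and consider the run from a solution with $x_i=1$, with $k_0$ large.

Apply Theorem 3.3(i) with $F^*=0$ and $q=1+1/J\le1/p$. It gives $W_k\ge-1$. Thus $P(y^{k+1})\le\varepsilon_ky^{k+1}+\varepsilon_k^{1+1/J}$, and $y^k=O(\varepsilon_k^{1/J})$. The update of $x_i$ is therefore

$$
x_i^{k+1}=x_i^k\big(1-\tau_k(x_i^k)^2\big),\qquad0\le\tau_k\le M/k\le\tfrac12 .
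$$

It follows that $(x_i^{k+1})^{-2}\le(x_i^k)^{-2}+6\tau_k$, so $x_i^k\ge(M\log k)^{-1/2}$. The limit lies in $\Sigma_p$ and has $x_i=0$. This proves (i).

For (ii), take $n=1$, $b_1=1$ and $J=1/\kappa-1$. Then $F\ge-y\ge-MP^\kappa$ and $1/q_1=1-\kappa$. The solution $(1,0)$ is calm of order $\kappa$, but every run with $p\le1-\kappa$ converges to $(0,0)$. ∎

**Proof of Proposition 4.2.** By Theorem 3.4, $\operatorname{ord}(w^\infty)>2$. Choose points $w\to w^\infty$ with $\sigma_\varepsilon(w)=o(\varepsilon^2)$, and write $(\theta,\lambda)=\zeta^*(w)$. Since $(0,y,0)\in D$ and $f$ is linear in $x$,

$$
M\sigma_\varepsilon(w)\ge\langle\nabla\phi_\varepsilon(w),(x,0,z)\rangle=f(x,y)-f(x,\theta)-\frac{\langle z,\lambda-z\rangle}{\gamma_2}.
$$

Testing the optimality of $\lambda$ against $0\in Z$ gives $\lambda g(\theta)\ge\langle\lambda,\lambda-z\rangle/\gamma_2$. Together with (2), this shows that the right side above is at least

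$$
P(w)+\frac{\|\theta-y\|^2}{2\gamma_1}+\frac{\|\lambda-z\|^2}{2\gamma_2}.
$$

Hence $\theta-y$ and $\lambda-z$ are $o(\varepsilon)$. In particular, $\theta\in\operatorname{int}Y$ eventually. The formula $\lambda=\operatorname{Proj}_Z(z+\gamma_2g(\theta))$ then forces $\lambda_i=0$ eventually, whenever $g_i(y^\infty)<0$.

Let $v$ be orthogonal to the gradients of all constraints active at $y^\infty$. The optimality condition for $\theta$ gives

$$
\langle\nabla_yP(w),v\rangle=\langle\nabla_yf(x,y)-\nabla_yf(x,\theta),v\rangle=o(\varepsilon).
$$

Both $(0,v,0)$ and $(0,-v,0)$ are feasible directions for $D$ at $w$, so $|\langle\nabla_y\phi_\varepsilon(w),v\rangle|\le\sigma_\varepsilon(w)\|v\|$. Dividing by $\varepsilon$ and passing to the limit gives $\langle\nabla F(y^\infty),v\rangle=0$. ∎
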